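# Robust sequencing on parallel machines: the critical speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted sum of completion times on $m$ parallel machines that slow down and fail unpredictably. All jobs are available at time zero, and preemption and migration are free. On one machine, a job sequence fixed in advance can stay within a factor 4 of a clairvoyant optimum. On two machines no bounded factor is possible. We ask how much faster the machines must run to restore robustness.

For every $m$ we characterize the exact threshold $\sigma_m$. Below it, fixed sequences have unbounded ratio. At speed $\sigma_m$, a sequence computable in polynomial time has ratio $O(\log m)$. The value $\sigma_2$ is the golden ratio, $\sigma_3=2$, and $\sigma_m=\Gamma^{-1}(m)+O(1)\sim\ln m/\ln\ln m$, where $\Gamma$ is the gamma function. As $m$ grows, the transition becomes abrupt. With speed $(1+o(1))\ln m/\ln\ln m$, one fixed sequence is at least as good as the clairvoyant optimum for every machine behavior. With speed $(1-\varepsilon)\ln m/\ln\ln m$, for fixed $\varepsilon>0$ and large $m$, even adaptive randomized policies have unbounded ratio.

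## 1 Introduction

A user of a shared cluster typically controls the priorities of her jobs, but not how many machines will serve them or how fast. She would like one priority order that is good whatever happens to the machines. For a single machine, Marchetti-Spaccamela, Megow, Skutella, and Stougie [11] showed that such an order exists: its total weighted completion time is always within a factor 4 of the optimum in hindsight. They also pointed out that nothing of the kind holds for two machines. A fixed order may miss the optimal makespan, and a long breakdown at that moment makes it arbitrarily expensive.

In this paper we measure the size of this obstacle. *By what factor must the machines be accelerated so that a robust sequence exists again?* On reliable machines, acceleration merely rescales the objective. Here it does not shorten the breakdowns, and it can make the difference between an unbounded ratio and ratio 1.

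Formally, an instance is a set $J$ of $n$ jobs with processing times $p_j>0$ and weights $w_j>0$, all available at time zero. A *machine behavior* assigns to each of the $m$ machines a non-negative, locally integrable speed function. The speeds do not depend on the job, and the total capacity over all time is infinite. A machine processes at most one job at a time, and a job uses at most one machine at a time. Jobs may be preempted and migrated at no cost. A *sequence* $\pi$ is computed from $J$ and $m$ alone and is used as a priority list: at every moment, the $r$-th unfinished job of $\pi$ runs on the $r$-th fastest machine, for $r\le m$. We also consider general *online policies*. These know the jobs and the past and present speeds, and they may reschedule freely.

A sequence or policy has *speed* $\sigma\geq1$ if its machine speeds are multiplied by $\sigma$. It is *$(\sigma,c)$-robust* if, for every machine behavior, its value $\sum_j w_jC_j$ at speed $\sigma$ is at most $c$ times that of an optimal clairvoyant preemptive schedule at speed 1. In the randomized case we take the expected value, with the behavior fixed in advance. The *price of robustness* at speed $\sigma$ is the infimum of the ratios $c$ achievable on all instances.

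Our first result is an exact threshold. For a nonempty job set $S$, let $p(S)$ and $w(S)$ be its total processing time and weight, let $p_{\max}(S)$ be its largest processing time, and put $k(S):=\min\{|S|,m\}$. Define

$$\rho(U,S):=\frac{p(U)+(k(S)-1)\,p_{\max}(S)}{p(S)},\qquad \sigma_m:=\sup_U\ \min_{\emptyset\ne S\subseteq U}\rho(U,S), \tag{1}$$

where $U$ ranges over all finite nonempty job sets. We prove that the price of robustness of sequences is finite if and only if $\sigma\ge\sigma_m$. At the threshold it is at most $8\lceil\log_2m\rceil+24$. We also show that

$$\sigma_1=1,\qquad \sigma_2=\frac{1+\sqrt5}2,\qquad \sigma_3=2,\qquad \sigma_4=\frac{1+\sqrt{13}}2,\qquad \sigma_m=\Gamma^{-1}(m)+O(1),$$

where $\Gamma^{-1}$ is the inverse of the gamma function on $[2,\infty)$. In particular, $\sigma_m\sim\ln m/\ln\ln m$. By comparison, Smith's rule [15] and the deterministic sequence of [11] need speed at least $\sqrt{m-1}$ for a bounded ratio.

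Our second result is that, as $m\to\infty$, speed $(1+o(1))\sigma_m$ suffices for ratio 1. The sequence we construct leaves, at every moment, no more unfinished weight than any schedule of speed 1. Both algorithms are deterministic and run in polynomial time. They are given in Section 2.

Section 3 contains the lower bounds, which use only machines that are either fully available or down. Besides the bound for sequences, we show that adaptivity and randomization cannot reduce the required speed by more than a factor $1-o(1)$. If the ratio is to be independent of $m$, this holds even for unit weights, a case that is trivial on one machine. Section 4 evaluates $\sigma_m$. We do not determine the exact threshold of adaptive policies for fixed $m$, nor whether the ratio at speed exactly $\sigma_m$ can be an absolute constant.

The analysis rests on one inequality (Lemma 1). It guarantees that a job is finished once a suitable *witness set* could have been finished at speed 1. The first algorithm builds the sequence from the back, in the manner of Lawler's rule [9], and provides every job with a witness. The second splits the jobs into size classes and interleaves their Smith orders by volume. From [11] we take the comparison of unfinished weights over time, the use of a long breakdown in lower bounds, and the doubling of a weight budget (see also [4]).

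The single-machine problem is well understood. Epstein et al. [6] proved that the deterministic ratio 4 and the randomized ratio $e$ of [11] are best possible. Megow and Mestre [13] approximate the best ratio of each individual instance, and Megow and Verschae [14] gave a PTAS for known machine behavior. For parallel machines, the closest work we know is by Albers and Schmidt [1], who study the makespan under unexpected breakdowns. They show that no online algorithm has a constant ratio if all machines may be down simultaneously. Their positive results assume lookahead or that some machine is always available. We assume neither.

Other work treats unknown speeds that do not change over time. In that setting, Lindermayr, Megow, and Rapp [10] execute Smith's order by the same rule as we do and prove it 8-competitive. In speed-robust scheduling, jobs are grouped before the speeds are revealed; see [5, 16] for the makespan and [3] for total completion time. Speed augmentation is due to Kalyanasundaram and Pruhs [8], and Becchetti et al. [2] used it to analyze Smith's order for weighted flow time on reliable machines. We are not aware of an earlier bound on the speed needed for robustness on several unreliable machines.

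## 2 Two robust sequencing algorithms

Fix a machine behavior. Let $s_1(t)\ge\dots\ge s_m(t)$ be the speeds at time $t$ in sorted order, and let $s_r(t):=0$ for $r>m$. The single capacity function of [11] is replaced by the $m$ functions

$$F_k(t):=\int_0^t\big(s_1(u)+\dots+s_k(u)\big)\,du,\qquad k=1,\dots,m.$$

A set $A\subseteq J$ *fits at time $t$* if $p(S)\le F_{k(S)}(t)$ for all nonempty $S\subseteq A$. This is the time-dependent form of the classical condition for related machines [7]. Subsets of a fitting set also fit. Let

$$W^*(t):=\min\{w(J\setminus A)\mid A\text{ fits at time }t\}.$$

The jobs of a set $S$ never occupy more than $k(S)$ machines. Hence the set of jobs that a schedule of speed 1 has completed by time $t$ fits at time $t$. Since the objective value of a schedule is the integral of its unfinished weight, we obtain the following.

**Observation 1.** *Let $W^\pi(t)$ be the weight that $\pi$, run at speed $\sigma$, leaves unfinished at time $t$. If $W^\pi(t)\le cW^*(t)$ for all machine behaviors and all $t$, then $\pi$ is $(\sigma,c)$-robust.*

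Both of our algorithms satisfy this pointwise condition. Their guarantees therefore extend to $\sum_jw_jg(C_j)$ for every non-negative, non-decreasing function $g$.

Let $P^\pi_j$ denote the total processing time of $j$ and all jobs preceding it in $\pi$.

**Lemma 1.** *Suppose that a nonempty set $S$ fits at time $t$ and that*

$$P_j^\pi+(k(S)-1)\,p_j\le\sigma\,p(S). \tag{2}$$

*Then $\pi$, run at speed $\sigma$, completes $j$ by time $t$.*

*Proof.* Let $k=k(S)$ and suppose that $j$ is unfinished at time $t$. For $u\le t$, let $r(u)$ be the rank of $j$ among the unfinished jobs. As the speeds are sorted,

$$\sigma\sum_{i=1}^ks_i(u)\ \le\ \sigma\sum_{i<r(u)}s_i(u)+k\,\sigma s_{r(u)}(u).$$

The first term on the right is the rate at which the predecessors of $j$ are processed, so its integral over $[0,t]$ is at most $P^\pi_j-p_j$. The second is $k$ times the rate of $j$, so its integral is less than $kp_j$. Thus $\sigma p(S)\le\sigma F_k(t)<P_j^\pi+(k-1)p_j$, contradicting (2). □

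We call a set $S$ satisfying (2) a *witness* for $j$. It need not contain $j$.

We also use a standard form of the greedy knapsack rule. Given items with positive sizes and values, and a capacity $T>0$, discard the items of size greater than $T$. Take the others in non-increasing order of value per size, with ties broken by index, until the total size is at least $T$ or no item remains.

**Observation 2.** *The greedy set has size less than $2T$. Its value is at least that of every item set of size at most $T$.*

Indeed, the greedy set either contains all items of size at most $T$, or it is an optimal fractional knapsack solution for a capacity of at least $T$.

**Sequencing at the critical speed.** On one machine, a weight budget $B$ determines a best set of jobs to postpone. On several machines the best set depends on the machine behavior. We first show that a logarithmically larger budget serves all behaviors at once. Let $\lambda:=\lceil\log_2m\rceil$.

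**Lemma 2.** *For $B>0$ one can compute in polynomial time a set $Q(B)\subseteq J$ of weight at most $(2\lambda+6)B$ with the following property. For every machine behavior and every $t$ with $W^*(t)\le B$, the set $J\setminus Q(B)$ fits at time $t$. Moreover, $Q(B)=J$ if $B\ge w(J)$.*

*Proof.* Let $Y$ be the greedy set for sizes $w_j$, values $p_j$, and capacity $B$. For $i=0,\dots,\lambda$, list the jobs of $E_i:=\{j\mid w_j\le B/2^i\}$ by non-increasing processing time. Let $Y_i$ be the shortest initial segment of this list with weight at least $2B$, or all of $E_i$ if there is none. Put $Q=Q(B):=Y\cup Y_0\cup\dots\cup Y_\lambda$. Then

$$w(Q)\le2B+\sum_{i=0}^\lambda\big(2B+B/2^i\big)\le(2\lambda+6)B,$$

and $Y_0=J$ if $B\ge w(J)$.

Let $R$ be a set with $w(R)\le B$ such that $J\setminus R$ fits at time $t$. We claim that for every $\theta$, the set $X:=\{j\mid p_j\ge\theta\}$ satisfies

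$$|X\setminus R|\ \ge\ \min\{|X\setminus Q|,\,m\}. \tag{3}$$

Call an index $i$ *covered* if $X\cap E_i\subseteq Y_i$. Both $X\cap E_i$ and $Y_i$ are initial segments of the same list. So if $i$ is not covered, then $Y_i\subseteq X$ and $w(Y_i)\ge2B$. There are three cases.

If $0$ is covered, then $X\cap R\subseteq X\cap E_0\subseteq Q$, and (3) follows.

If $\lambda$ is not covered, then $Y_\lambda\setminus R$ is a subset of $X\setminus R$ of weight at least $B$. It has at least $2^\lambda\ge m$ jobs, and (3) follows again.

Otherwise some $i\ge1$ is covered while $i-1$ is not. Put $z:=w(R\setminus Q)\le B$. Every job of $X\setminus Q$ has weight greater than $B/2^i$, so $|X\cap(R\setminus Q)|\le2^iz/B$. On the other hand, $Y_{i-1}\setminus R\subseteq X\cap(Q\setminus R)$, and

$$w(Y_{i-1}\setminus R)\ \ge\ 2B-w(R\cap Q)\ \ge\ B+z\ \ge\ 2z.$$

Each of these jobs has weight at most $2B/2^i$, so $|X\cap(Q\setminus R)|\ge2^iz/B$. Hence $|X\cap Q|\ge|X\cap R|$, which proves (3).

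Now let $\emptyset\neq S\subseteq J\setminus Q$. If $|S|\le m$, then (3) shows that for each $r\le|S|$ the set $J\setminus R$ has an $r$-th longest job, and that this job is at least as long as the $r$-th longest job of $S$. Since $J\setminus R$ fits, $p(S)\le F_{|S|}(t)$. If $|S|>m$, we use $p(Q)\ge p(Y)\ge p(R)$, which holds by Observation 2. It gives $p(S)\le p(J\setminus Q)\le p(J\setminus R)\le F_m(t)$. □

**Algorithm A:** Scale the weights so that the smallest is 1. Compute $Q(2^i)$ for $i=0,\dots,\lceil\log_2w(J)\rceil$, and let the *level* of job $j$ be the least $i$ with $j\in Q(2^i)$. Start with $U:=J$ and repeat the following steps until $U$ is empty.

1. Find a nonempty set $S\subseteq U$ that minimizes $\rho(U,S)$.
2. Choose a job $j$ of minimum level in $S$, place it in position $|U|$ of $\pi$, and delete it from $U$.

Once the longest job and the cardinality of $S$ are fixed, it is best to fill $S$ with the next longest jobs. Step 1 therefore only has to examine the $O(n^2)$ blocks of consecutive jobs in $U$ sorted by length. The algorithm runs in polynomial time and does not need the value of $\sigma_m$.

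**Theorem 1.** *For every instance, every $m$, and every $\sigma\ge\sigma_m$, Algorithm A produces a $(\sigma,\,8\lceil\log_2m\rceil+24)$-robust sequence.*

*Proof.* Let $U_j$ and $S_j$ be the sets in the iteration that places $j$. Then $P^\pi_j=p(U_j)$ and $p_j\le p_{\max}(S_j)$. By (1), $\rho(U_j,S_j)\le\sigma$. Hence $S_j$ is a witness for $j$.

Fix a machine behavior and a time $t$. If $W^*(t)=0$, then $J$ fits, and Lemma 1 shows that all jobs are complete. Otherwise $W^*(t)\ge1$, and we choose $i\ge0$ with $2^{i-1}<W^*(t)\le2^i$. Suppose that $j$ has level greater than $i$. Then so do all jobs of $S_j$, and therefore $S_j\subseteq J\setminus Q(2^i)$. By Lemma 2 the set $S_j$ fits, and by Lemma 1 job $j$ is complete. Consequently,

$$W^\pi(t)\le\sum_{h=0}^iw\big(Q(2^h)\big)<(2\lambda+6)\,2^{i+1}<(8\lambda+24)\,W^*(t).$$

The theorem follows from Observation 1. □

**Matching the clairvoyant optimum.** The second algorithm has a parameter $b\ge2$, which is a power of two. Let $\ell:=\lceil\log_bm\rceil$, and divide the jobs into the size classes

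$$H_c:=\{j\mid b^c\le p_j<b^{c+1}\},\qquad c\in\mathbb Z.$$

The plan is to let all classes advance through the sequence at the same rate, measured in processing time. At any one scale only about $\ell$ classes have to be kept apart, because all shorter jobs can be pooled. This costs speed about $\ell$. Ignoring size differences within a class costs speed $b$. By Lemma 1, these two costs add rather than multiply.

For $X\subseteq J$, let $G(X,T)$ be the greedy subset of $X$ for sizes $p_j$, values $w_j$, and capacity $T$. For $T>0$ put

$$c(T):=\lfloor\log_bT\rfloor,\qquad T^+:=2^{\lfloor\log_2T\rfloor+1},\qquad Z(T):=\bigcup_{c<c(T)-\ell}H_c,$$

and

$$N(T):=G\big(H_{c(T)},T^+\big)\ \cup\ G\big(Z(T),T^+\big)\ \cup\bigcup_{c=c(T)-\ell}^{c(T)-1}G(H_c,T). \tag{4}$$

**Algorithm B:** Sequence the jobs in non-decreasing order of $d_j:=\inf\{T\mid j\in N(T)\}$.

The set $N(T)$ is empty for $T<\min_jp_j/2$ and equals $J$ for $T\ge b^{\ell+2}p(J)$. In between, it changes only at powers of two and at the at most $n$ prefix sums of the classes in greedy order. So the numbers $d_j$ can be computed in polynomial time.

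**Lemma 3.** *If $j\in N(T)$, then the sequence of Algorithm B satisfies $P^\pi_j\le(\ell+20)\,T$.*

*Proof.* We show that for every $T>0$,

$$p\Big(\bigcup_{T'\le T}N(T')\Big)\le(\ell+20)\,T. \tag{5}$$

Since $b$ is a power of two, the first two sets in (4) do not change while $T'$ ranges over $[2^i,2^{i+1})$. Each has processing time less than $2^{i+2}$. Summing over all integers $i$ with $2^i\le T$, these sets contribute at most $16T$.

A class $c$ occurs in the last part of (4) only when $b^{c+1}\le T'<b^{c+\ell+1}$. In this range the greedy rule discards no job of $H_c$, so the sets $G(H_c,T')$ are nested. Their union over $T'\le T$ has processing time at most $\min\{T,b^{c+\ell+1}\}+b^{c+1}$. Only classes $c<c(T)$ occur, and together they contribute at most

$$\ell T+\sum_{c<c(T)-\ell}b^{c+\ell+1}+\sum_{c<c(T)}b^{c+1}\ \le\ \ell T+2T+2T.$$

This proves (5). If $j\in N(T)$, then $j$ and all its predecessors have $d$-value at most $T$. They belong to $\bigcup_{T'\le T+\delta}N(T')$ for every $\delta>0$. Apply (5) to $T+\delta$ and let $\delta$ tend to zero. □

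**Theorem 2.** *For every instance and every $m$, Algorithm B produces a sequence that is $(\sigma,1)$-robust for all*

$$\sigma\ \ge\ \lceil\log_bm\rceil+b+20.$$

*For a suitable $b$, this bound is $(1+o(1))\ln m/\ln\ln m$ as $m\to\infty$.*

*Proof.* Let $A\neq\emptyset$ fit at time $t$. By Observation 1, it suffices to show that $\pi$ has completed weight at least $w(A)$ by then. Put $T:=p(A)$. The disjoint sets $Z(T),H_{c(T)-\ell},\dots,H_{c(T)}$ cover $A$, and we compare the weights in each of them separately.

Consider a job $j\in G(Z(T),T^+)$. It lies in $N(T)$ and has $p_j<b^{c(T)-\ell}\le T/m$. By Lemma 3,

$$P^\pi_j+(k(A)-1)\,p_j\le(\ell+21)\,T\le\sigma p(A).$$

So $A$ is a witness for $j$, and $j$ is complete by Lemma 1. By Observation 2, the completed weight in $Z(T)$ is at least $w(A\cap Z(T))$.

Next consider a class $c\ge c(T)-\ell$ for which $A_c:=A\cap H_c$ is nonempty, and put $T_c:=p(A_c)$. From $b^c\le T_c\le T$ we get $c\le c(T_c)\le c+\ell$. Thus $N(T_c)$ contains $G(H_c,T_c^+)$ or $G(H_c,T_c)$. Either set has weight at least $w(A_c)$. Each job $j\in N(T_c)\cap H_c$ satisfies $|A_c|\,p_j\le|A_c|\,b^{c+1}\le bT_c$. By Lemma 3,

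$$P^\pi_j+(k(A_c)-1)\,p_j\le(\ell+20+b)\,T_c\le\sigma p(A_c).$$

So $A_c$ is a witness for $j$, and the completed weight in $H_c$ is at least $w(A_c)$. Summing over $Z(T)$ and the classes proves the first claim.

For large $m$, choose a power of two $b$ within a factor 2 of $\ln m/(\ln\ln m)^2$. Then $\ln b\sim\ln\ln m$ and $b=o(\ln m/\ln\ln m)$, which gives the second claim. □

## 3 Lower bounds on the required speed

In this section every machine has speed 0 or 1 at all times. We use the breakdown argument of [11] in the following form.

**Lemma 4.** *Fix an instance and a machine behavior up to time $t_0$. Suppose that some schedule of speed 1 leaves weight at most $W_0$ unfinished at $t_0$, while an online policy of speed $\sigma$ leaves expected weight $W_1>cW_0$. Then the policy is not $(\sigma,c)$-robust.*

*Proof.* Stop all machines during $(t_0,t_0+D)$ and make them available afterwards. The expected cost of the policy is at least $DW_1$. The optimum is at most $DW_0+w(J)(t_0+p(J))$. Let $D$ tend to infinity. □

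We first show that the known single-machine sequences need far more speed than those of Section 2.

*Example 1.* Let $m\ge3$ and $q=\sqrt{m-1}$. Take one job of length 1 and $m-1$ jobs of length $1/q$, all of weight 1. Smith's rule and Algorithm D of [11] both put the long job last. Make one machine available for one time unit, and then all machines for $1/q$ time units. A schedule of speed 1 can complete every job. At speed $\sigma<q$, the two sequences spend the whole first phase on the short jobs, whose total length is $q$. The long job then receives at most $\sigma/q<1$ units of processing. By Lemma 4, the ratio is unbounded.

The same two phases show that the speed in Theorem 1 is best possible.

**Theorem 3.** *Let $\sigma<\sigma_m$ and $c>0$. There is an instance on $m$ machines for which no deterministic or randomized sequence is $(\sigma,c)$-robust.*

*Proof.* By (1), there is a job set $J$ with $\tau:=\min_S\rho(J,S)>\sigma$. Index its jobs so that $p_1\le\dots\le p_n$, and set $w_i:=M^{n-i}$ with $M:=cn+1$. Given a random sequence, choose a job $j$ that is last with probability at least $1/n$. Put

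$$\alpha:=\frac{p(J)-p_j}{\tau},\qquad\beta:=\frac{p_j}{\tau}.$$

Make one machine available for $\alpha$ time units, and then all $m$ machines for $\beta$ time units.

If $j$ is last, it receives no processing in the first phase, because $\sigma\alpha\le p(J)-p_j$. In the second phase it receives at most $\sigma\beta<p_j$. So the expected unfinished weight at time $\alpha+\beta$ is at least $w_j/n$.

We claim that a schedule of speed 1 can complete $A:=\{1,\dots,j\}$ by this time. For every nonempty $S\subseteq A$ we have $\rho(J,S)\ge\tau$ and $p_{\max}(S)\le p_j$. Hence

$$p(S)\le\alpha+k(S)\,\beta. \tag{6}$$

Reserve an amount $x_i:=\min\{p_i,\beta\}$ of each job $i\in A$ for the second phase. If these amounts sum to more than $m\beta$, scale them down so that their sum equals $m\beta$. McNaughton's wrap-around rule [12] schedules any amounts of at most $\beta$ each, with sum at most $m\beta$, on $m$ machines in time $\beta$.

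If we scaled, the remaining work is $p(A)-m\beta$. Otherwise it is $p(S)-|S|\beta$ for $S=\{i\in A\mid p_i>\beta\}$. By (6), it is at most $\alpha$ in both cases, so it can be done in the first phase. This proves the claim.

The schedule leaves weight at most $\sum_{i>j}w_i<w_j/(M-1)=w_j/(cn)$, and Lemma 4 applies. □

An online policy can spread the first phase over many jobs, so it has no last job to attack. Nevertheless, it must neglect some size class.

**Theorem 4.** *Let $K\ge2$ and $L\geq1$ be integers with $K^L\le m$, and suppose that*

$$\gamma:=1-\frac\sigma K-\frac\sigma L>0.$$

*For every $M\ge1$ there is an instance on $m$ machines for which no randomized online policy is $(\sigma,\gamma(KM-1))$-robust. For $M=1$, all its weights are 1.*

*Proof.* For $i=0,\dots,L-1$, class $i$ consists of $K^i$ jobs of length $K^{-i}$ and weight $M^i$. Each class has total length 1, and there are fewer than $m$ jobs.

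During $[0,1)$ a single machine is available. The policy performs at most $\sigma$ units of work, so some class $i$ receives at most $\sigma/L$ in expectation. The index $i$ depends on the policy but not on its random choices. Next make all machines available for $K^{-i-1}$ time units.

In the second phase, class $i$ receives at most $K^i\cdot\sigma K^{-i-1}=\sigma/K$ units of work. Its jobs have equal length, so in expectation at least a fraction $\gamma$ of them remain unfinished. The expected unfinished weight is therefore at least $\gamma(KM)^i$.

A schedule of speed 1 can complete class $i$ in the first phase. In the second phase it can complete all classes of larger index, with one machine per job. It leaves weight at most

$$\sum_{h<i}(KM)^h<\frac{(KM)^i}{KM-1},$$

and Lemma 4 applies. □

**Corollary 1.** *Fix $\varepsilon>0$, let $m$ be sufficiently large, and let $\sigma\le(1-\varepsilon)\ln m/\ln\ln m$. Then the price of robustness of randomized online policies at speed $\sigma$ is infinite. For unit weights it is at least $(\varepsilon/2)\ln m$.*

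*Proof.* Take $K=\lceil\ln m\rceil$ and $L=\lfloor\ln m/\ln K\rfloor$. Then $L\sim\ln m/\ln\ln m$ and $\gamma\ge\varepsilon-o(1)$. Apply Theorem 4 with $M\to\infty$ and with $M=1$. □

## 4 The value of the critical speed

By Theorems 1 and 3, the critical speed for sequences is exactly $\sigma_m$. It remains to study the extremal problem (1). For few machines, two choices of $S$ are enough.

**Theorem 5.** *For all $m$ we have $\sigma_m\le(1+\sqrt{4m-3})/2$, with equality for $m\le4$.*

*Proof.* Let $s$ be the stated bound, so that $s(s-1)=m-1$. Consider any job set $U$. If $p_{\max}(U)\ge p(U)/s$, a longest job alone gives $\rho(U,S)\le s$. Otherwise $\rho(U,U)\le1+(m-1)/s=s$.

For the lower bound, let $U$ consist of one job of length 1 and $m-1$ jobs of length $1/s$. Then $p(U)=s$. A set $S$ of $k$ jobs that includes the long job has

$$\rho(U,S)=\frac{s+k-1}{1+(k-1)/s}=s.$$

A set $S$ of $k$ short jobs has $\rho(U,S)=(s^2+k-1)/k$, which is at least $s$ whenever $k\le s+1$. For $m\le4$ this covers all $k\le m-1$. □

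For many machines, it is nearly extremal to spread the processing time evenly over a logarithmic scale of job lengths. The harmonic sequence does this.

**Theorem 6.** *Let $h(x):=x\ln x-x$. For every $m$,*

$$h(\sigma_m)-3\ln\sigma_m\ \le\ \ln m\ \le\ h(\sigma_m)+\ln\sigma_m+3. \tag{7}$$

*Consequently, $\sigma_m=\Gamma^{-1}(m)+O(1)$, and $\sigma_m\sim\ln m/\ln\ln m$ as $m\to\infty$.*

*Proof.* For the left inequality, take any job set $U$ and let $\tau:=\min_S\rho(U,S)\ge1$. By continuity, it suffices to prove $h(\tau)-3\ln\tau\le\ln m$. The left side is negative for $\tau\le3$, so assume $\tau>3$. Scale the lengths so that $p(U)=\tau$. Then every nonempty $S\subseteq U$ satisfies

$$p(S)\le1+(k(S)-1)\,p_{\max}(S)/\tau. \tag{8}$$

In particular, all jobs have length at most 1, and the jobs of length at most $1/m$ have total length at most 2. For $q>0$, applying (8) to $S_q:=\{j\mid q/\tau<p_j\le q\}$ gives

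$$\sum_{j\in S_q}(p_j-q/\tau)\le1,$$

which also holds if $S_q$ is empty. Integrate this inequality over $[1/m,\tau]$ with respect to $dq/q$. All contributions are non-negative, and a job with $p_j>1/m$ contributes

$$\int_{p_j}^{\tau p_j}\Big(p_j-\frac q\tau\Big)\frac{dq}q=p_j\Big(\ln\tau-1+\frac1\tau\Big).$$

These jobs have total length at least $\tau-2$. Hence $(\tau-2)(\ln\tau-1)\le\ln(m\tau)$, which implies $h(\tau)-3\ln\tau\le\ln m$.

For the right inequality, write $\sigma=\sigma_m$ and $a:=\lceil\sigma\rceil\le2\sigma$. Let $U$ consist of $m$ jobs with lengths

$$\frac1a,\ \frac1{a+1},\ \dots,\ \frac1{a+m-1}.$$

Then $p(U)\ge\ln((a+m)/a)\ge\ln m-\ln(2\sigma)$. By (1), some $S\subseteq U$ has $\rho(U,S)\le\sigma$. Let $1/i$ be the length of its longest job, and put $x:=(|S|-1)/i$. We have

$$p(S)\le\frac1i+\sum_{r=i+1}^{i+|S|-1}\frac1r\le\frac1\sigma+\ln(1+x).$$

Since $k(S)=|S|$, it follows that

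$$p(U)\le\sigma p(S)-x\le1+\sigma\ln(1+x)-x\le h(\sigma)+2,$$

where the last step maximizes over $x$, the maximum being at $x=\sigma-1$. Together with the lower bound on $p(U)$, this proves (7).

The right inequality shows that $\sigma_m\to\infty$. For fixed $d$, Stirling's formula gives $\ln\Gamma(x+d)=h(x)+(d-\frac12)\ln x+O(1)$. So (7) yields

$$\Gamma(\sigma_m-3)\le m\le\Gamma(\sigma_m+2)$$

for all sufficiently large $m$. It also yields $\sigma_m\ln\sigma_m\sim\ln m$, and hence $\sigma_m\sim\ln m/\ln\ln m$. □

Combining this estimate with Sections 2 and 3 describes both sides of the threshold.

**Corollary 2.** *Fix $0<\varepsilon<1$. For all sufficiently large $m$, every instance has a $((1+\varepsilon)\sigma_m,1)$-robust sequence, whereas the price of robustness at speed $(1-\varepsilon)\sigma_m$ is infinite even for randomized online policies. For all $m$, the price of robustness of sequences at speed $(1+\varepsilon)\sigma_m$ is bounded by a constant depending only on $\varepsilon$.*

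*Proof.* The first statement follows from Theorem 2, Corollary 1, and Theorem 6. Theorem 1 bounds the ratio for the finitely many remaining values of $m$. □
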